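# Compression, Sorted Penalties and False Discoveries

Claude

*Autonomous unpublished manuscript*

**Abstract.** *SLOPE* is a convex method for variable selection whose penalty is built from the thresholds of the Benjamini–Hochberg procedure. It controls the false discovery rate (FDR) under orthogonal designs, and Su and Candès (2016) asked whether it does so in sparse regression. We answer this question in their Gaussian model. With $n$ observations, $p$ variables, sparsity $k$ and nominal level $q$, the worst-case FDR converges to $\min\{1,qe^{2\vartheta}\}$, where $\vartheta=\lim k\ln^2(p/k)/n$. Hence control holds exactly when $k\ln^2(p/k)=o(n)$. Inflating the weights by any fixed factor drives the worst-case FDR to zero. The proofs treat the null columns of the design as the examples of a compression scheme, in the sense of Campi and Garatti (2023). This gives finite-sample bounds on the number of false discoveries that hold for any convex loss and require no sparsity.

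**Keywords:** Compression Schemes, False Discovery Rate, SLOPE, Sparse Regression

## 1 Introduction

Penalized regression is widely used to select variables, but few guarantees exist on the fraction of its selections that are false.

SLOPE was introduced by Bogdan et al. (2015) to provide such a guarantee. It penalizes the $i$-th largest coefficient with the $i$-th threshold of Benjamini and Hochberg (1995). When the design is orthogonal and the noise is Gaussian, the resulting FDR is at most the nominal level. For other designs, shrinkage leaves some signal in the residual, and this attracts irrelevant variables. Bogdan et al. observed the effect under Gaussian designs and proposed a heuristic correction.

Su and Candès (2016) then proved that SLOPE with slightly inflated weights is asymptotically minimax under Gaussian designs when $k/p\to0$ and $k\ln p=o(n)$. They left open whether SLOPE controls the FDR in sparse settings. Kos and Bogdan (2020) gave a partial answer, which we compare with ours at the end of Section 3.

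Here we settle the question by applying the theory of compression to the *columns* of the design. The null columns are the examples, the false discoveries form the compressed set, and the risk is the probability that a fresh null column would qualify for selection.

### 1.1 Setup and notation

The design $X\in\mathbb R^{n\times p}$ has columns $X_j$, and $X_S$ collects those indexed by $S$. The norm $\|\cdot\|$ is Euclidean, and $|b|_{(1)}\ge|b|_{(2)}\ge\cdots$ are the ordered absolute entries of $b$. Given weights $\lambda_1\ge\dots\ge\lambda_p>0$ and a convex loss $\ell:\mathbb R^n\to[0,\infty)$, which depends on the response $y$, let $\hat b$ be a measurably chosen minimizer of
$$\ell(Xb)+J(b),\qquad J(b)=\sum_i\lambda_i|b|_{(i)}.\tag{1}$$
When fewer columns are used, the leading weights are retained. SLOPE corresponds to $\ell(w)=\frac12\|y-w\|^2$.

Let $\hat S$ be the support of $\hat b$ and $R=|\hat S|$. Of the $p$ columns, $m\ge1$ are designated as *null*, and $V$ of these belong to $\hat S$. We set $\mathrm{FDP}=V/\max\{R,1\}$ and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$. With $Q(t)=\mathbb P\{|N(0,1)|\ge t\}$, the *BH weights* at level $q\in(0,1)$ are defined by $Q(\lambda_i)=qi/p$.

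Let $\mathcal C[a,b]$ be the convex hull of the signed permutations of $(\lambda_a,\dots,\lambda_b)$. A vector belongs to it if and only if, for every $i$, its $i$ largest absolute entries sum to at most $\lambda_a+\dots+\lambda_{a+i-1}$. The penalty $J$ is the support function of $\mathcal C[1,p]$. We use three standard facts.

**(F1)** The dual of (1) minimizes $\ell^*(-u)$ subject to $X^\top u\in\mathcal C[1,p]$, where $\ell^*$ is the convex conjugate. Both problems have solutions. A pair $(b,u)$ solves them if and only if $-u\in\partial\ell(Xb)$ and $X^\top u\in\partial J(b)$.

**(F2)** $s\in\partial J(b)$ means that $s\in\mathcal C[1,p]$ and $\langle s,b\rangle=J(b)$. If $b$ has support $S$ of size $r$, this is equivalent to $s_S\in\partial J(b_S)$ together with $s_{S^c}\in\mathcal C[r+1,p]$. It implies $\operatorname{sign}(b_j)s_j\ge\lambda_r$ on $S$ and $|s_j|\le\lambda_{r+1}$ off $S$.

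**(F3)** $\mathcal C[1,a]\times\mathcal C[a+1,b]\subseteq\mathcal C[1,b]$. Also, any $a$ coordinates of a vector in $\mathcal C[1,b]$ form a vector in $\mathcal C[1,a]$.

### 1.2 Main contributions

**(i)** Theorem 4 shows that $V$ is close to $m\phi$, where $\phi$ is the probability that a fresh null column reaches the selection threshold. The result holds for all $n$ and $p$, with arbitrary response and arbitrary non-null columns.

**(ii)** Theorem 6 determines the limiting worst-case FDR of SLOPE with BH weights in the regime of Su and Candès. Theorem 7 shows that their inflated weights give vanishing FDR throughout that regime. Neither theorem restricts the size of the nonzero coefficients.

**(iii)** For square-root SLOPE, the FDP is asymptotically at most $q$ whenever the number of discoveries diverges, whatever the sparsity. For the square-root Lasso, the number of false discoveries follows an exact binomial formula.

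### 1.3 Relation with previous contributions

The central idea is due to Campi and Garatti (2023). For a *preferent* compression function, the joint laws of size and risk at different sample sizes are linked by explicit binomial factors. Comparison with smaller samples bounds the risk by the size. Under a further *non-associativity* property, comparison with larger samples bounds the size by the risk. Earlier relations of this kind appear in Gärtner and Welzl (2001) and Campi and Garatti (2018), and the first bound was sharpened by Garatti and Campi (2026).

FDR control requires the second bound, and SLOPE lacks non-associativity. Section 2 restores this property by a modification of the penalty that leaves the solution unchanged.

The estimate $m\phi$ has a precedent in the marginal false discovery rate of Breheny (2019), who counts false selections through the tail probability of a noise variable.

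### 1.4 Structure of the paper

Section 2 gives the finite-sample bounds. Section 3 treats SLOPE under Gaussian designs, and Section 4 considers other selection methods. The longer proofs are collected in Section 5.

## 2 New bounds on the number of false discoveries

Only one distributional condition is needed in this section.

**Property 1 (null columns).** The null columns are i.i.d. with some law $P_0$ on $\mathbb R^n$. They are independent of the pair formed by the loss and the non-null columns. ⋆

**Definition 2 (entry probability).** When $R\ge1$, let
$$\phi=\sup_{-u\in\partial\ell(X\hat b)}P_0\{x:|x^\top u|\ge\lambda_R\}.\qquad\star$$

For a differentiable loss, the supremum is over a single point. For SLOPE with $P_0=N(0,I_n/n)$,
$$\phi=Q(\lambda_R/\rho),\qquad \rho=\|y-X\hat b\|/\sqrt n,\tag{2}$$
so $\phi$ can be computed from the fit.

Deleting unselected columns preserves the solution, which is the preference property. Non-associativity would require that columns rejected one at a time be rejected together, and this fails. Suppose that $X_1^\top y=X_2^\top y$ lies strictly between $(\lambda_1+\lambda_2)/2$ and $\lambda_1$. Then SLOPE returns zero with either column alone, but not with both.

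To remove this interaction, fix $t>0$. The *floored penalty* $J^t$ has weights $\max\{\lambda_i,t\}$ for $i\le p$ and $t$ for $i>p$, so it is defined for any number of columns. We have $J^t\ge J$, with equality on $r$-sparse vectors when $t=\lambda_r$. Therefore
$$R=r\quad\Longrightarrow\quad\hat b\text{ also solves the floored problem with }t=\lambda_r.\tag{3}$$

Keep the loss and the non-null columns fixed. For a finite index set $I$ of null columns, let $u(I)$ be the dual solution of least norm for the floored problem, and define
$$\mathsf c(I)=\{j\in I:|X_j^\top u(I)|\ge t\}.$$

**Lemma 3.** For $S\subseteq I$, we have $\mathsf c(I)=S$ if and only if $\mathsf c(S)=S$ and $|X_j^\top u(S)|<t$ for all $j\in I\setminus S$. In that case $u(I)=u(S)$. ⋆

*Proof.* Let $D(I)\subseteq D(S)$ be the dual feasible sets, and let $O$ be the open set on which $|X_j^\top u|<t$ for all $j\in I\setminus S$. All weights are at least $t$, so (F3) gives $D(I)\cap O=D(S)\cap O$.

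If $u(S)\in O$, then $u(S)\in D(I)$, and hence $u(I)=u(S)$. Suppose instead that $u(I)\in O$ and $u(I)\ne u(S)$. A short step from $u(I)$ toward $u(S)$ stays in $D(I)$. By convexity, it either lowers the cost or preserves the cost and lowers the norm, which is impossible. Thus either side of the asserted equivalence forces $u(I)=u(S)$, and the other side follows. ∎

**Theorem 4.** Assume Property 1, and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, either $R=0$ or
$$V\le(1+\varepsilon)m\phi+1+\frac2\varepsilon\ln\frac{R(R+1)}\delta.\tag{4}$$
If the loss is differentiable and the weights are strictly decreasing, then, with probability at least $1-\delta$, either $R=0$ or
$$V\ge(1-\varepsilon)m\phi-\frac1\varepsilon\ln\frac{R(R+1)}\delta.\tag{5}$$

*Proof.* See Section 5.2. ∎

The theorem does not require $V$ or $\phi$ to concentrate. It reduces the study of false discoveries to that of the residual.

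## 3 The false discovery rate of SLOPE

We adopt the model of Su and Candès, with the known noise level scaled to one.

**Assumption 5.** The entries of $X$ are i.i.d. $N(0,1/n)$, and $y=X\beta+z$, where $z\sim N(0,I_n)$ is independent of $X$. Column $j$ is null when $\beta_j=0$. The level $q$ is fixed and, as $n\to\infty$,
$$k\to\infty,\qquad k/p\to0,\qquad(k\ln p)/n\to0.\qquad\star$$

The suprema below range over all $\beta$ with at most $k$ nonzero entries. They therefore include bounded sparsity and the case $\beta=0$.

**Theorem 6 (FDR with BH weights).** Under Assumption 5, suppose that $k\ln^2(p/k)/n\to\vartheta\in[0,\infty]$. Then SLOPE with BH weights satisfies
$$\lim_{n\to\infty}\ \sup_{\|\beta\|_0\le k}\mathrm{FDR}=\min\{1,\,qe^{2\vartheta}\}.$$

*Proof.* See Sections 5.3–5.5. ∎

By passing to subsequences, the worst-case FDR tends to $q$ if and only if $k\ln^2(p/k)=o(n)$.

The exponent has a simple interpretation. Shrinking $k$ strong coefficients adds about $2k\ln(p/k)$ to the residual sum of squares. At the threshold $\lambda_k\approx\sqrt{2\ln(p/k)}$, this multiplies the Gaussian tail in (2) by about $e^{2\vartheta}$. The theorem shows that no other configuration of coefficients is asymptotically worse.

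**Theorem 7 (FDR with inflated weights).** Under Assumption 5, fix $\eta>0$ and multiply the BH weights by $1+\eta$. Then $\sup_{\|\beta\|_0\le k}\mathrm{FDR}\to0$.

*Proof.* See Section 5.6. ∎

To our knowledge, the closest earlier result is that of Kos and Bogdan (2020). They obtain vanishing FDR, and power tending to one, for inflated weights and a level tending to zero. They assume $k^2\ln p=o(n)$ and nonzero coefficients of order at least $\sqrt{\ln p}$. For the FDR conclusion, Theorem 7 replaces $k^2$ by $k$, keeps the level fixed, and removes the condition on the coefficients. Theorem 6 treats the uninflated weights.

Other analyses concern different regimes. Hejný, Wallin and Bogdan (2023) keep $p$ fixed. Hu and Lu (2022) and Bu et al. (2021) give precise asymptotics when $k$, $n$ and $p$ are proportional. Their results do not cover $k/p\to0$ or provide uniformity over sparse vectors.

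## 4 Application to other selection methods

### 4.1 Square-root SLOPE

Square-root SLOPE uses the loss $\ell(w)=\sqrt n\,\|y-w\|$ (Stucky and van de Geer, 2017; Derumigny, 2018). Its subgradients have norm at most $\sqrt n$. With BH weights and $P_0=N(0,I_n/n)$, we therefore have $\phi\le qR/p$, and Theorem 4 gives the following.

**Corollary 8.** In this setting, under Property 1, with probability at least $1-\delta$ either $R=0$ or
$$\mathrm{FDP}\le(1+\varepsilon)q+\frac1R\Big(1+\frac2\varepsilon\ln\frac{R(R+1)}\delta\Big).$$
In particular, $\limsup\mathrm{FDR}\le q$ along any sequence of problems in which $R\to\infty$ in probability. ⋆

No linear model, sparsity, or relation between $n$ and $p$ is assumed. We make no claim of level-$q$ control for this method when $R$ stays bounded.

### 4.2 Square-root Lasso

With the same loss and constant weights $\lambda_i=t$, one obtains the square-root Lasso (Belloni, Chernozhukov and Wang, 2011).

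**Proposition 9.** Consider the Gaussian model of Assumption 5 for any fixed $n$, $p$ and $\beta$. For $0\le v\le m$ with $v<n-\|\beta\|_0$, the square-root Lasso satisfies
$$\mathbb P\{V=v\}=\binom mv Q(t)^v(1-Q(t))^{m-v}.$$

*Proof.* See Section 5.7. ∎

## 5 Proofs

### 5.1 Overview of the proofs

Theorem 4 is proved by comparing problems with different numbers of null columns. To deduce Theorem 6, we first bound the residual norm, and hence $\phi$ (Section 5.3). This controls the FDP when $R$ is large. When $R$ is bounded, the additive terms in (4) are too large, and we instead delete one null column at a time (Section 5.4). The lower bound in Theorem 6 comes from (5).

### 5.2 Proof of Theorem 4

Condition on the loss and the non-null columns. Extend the null columns to an infinite i.i.d. sequence indexed by $1,2,\dots$, and write $[\kappa]=\{1,\dots,\kappa\}$. Fix $t>0$ and define
$$\alpha(I)=P_0\{x:|x^\top u(I)|\ge t\},\qquad \nu_\kappa(B)=\mathbb P\{\mathsf c([\kappa])=[\kappa],\ \alpha([\kappa])\in B\}.$$
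By Lemma 3 and independence, for every $m'\ge\kappa$,
$$\mathbb P\{|\mathsf c([m'])|=\kappa,\ \alpha([m'])\in B\}=\binom{m'}\kappa\int_B(1-a)^{m'-\kappa}\,d\nu_\kappa(a).\tag{6}$$
For each $m'$, these measures have total mass one when summed over $\kappa$. With $K=|\mathsf c([m])|$ and $\alpha=\alpha([m])$, it follows that
$$\mathbb E[Z_{m'}]\le1,\qquad Z_{m'}=\frac{\binom{m'}K}{\binom mK}(1-\alpha)^{m'-m},\tag{7}$$
where $Z_{m'}$ is taken to be zero if $\alpha=1$. Thus $Z_{m'}\le e^x$ with probability at least $1-e^{-x}$, for any $x>0$.

Let $h=\lceil\varepsilon m\rceil$. If $\alpha<1$,
$$Z_{m+h}=\prod_{i=1}^h\frac{1-\alpha}{1-K/(m+i)}\ge\Big(\frac{1-\alpha}{1-K/(m+h)}\Big)^h.$$
Hence $Z_{m+h}\le e^x$ implies $K/(m+h)\le\alpha+x/h$, an inequality that is trivial if $\alpha=1$. It gives
$$K\le(1+\varepsilon)m\alpha+1+2x/\varepsilon.$$

In the other direction, if $K\le m-h$, then $\alpha<1$ almost surely by (6), and
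$$Z_{m-h}=\prod_{i=0}^{h-1}\frac{1-K/(m-i)}{1-\alpha}\ge\Big(\frac{1-K/(m-h+1)}{1-\alpha}\Big)^h.$$
Hence $Z_{m-h}\le e^x$ implies $\alpha\le K/(m-h+1)+x/h$, an inequality that is trivial if $K>m-h$. It gives
$$K\ge(1-\varepsilon)m\alpha-x/\varepsilon.$$

Apply these bounds for each $r=1,\dots,p$, with $t=\lambda_r$ and $x=\ln(r(r+1)/\delta)$. For either bound, the failure probabilities sum to at most $\delta$.

On $\{R=r\}$, (3) and (F1) show that $\hat b$ and $u([m])$ form an optimal pair for the floored problem. Thus $\alpha\le\phi$, and $V\le K$ by (F2). This proves (4). If the loss is differentiable, then $u([m])=-\nabla\ell(X\hat b)$, so $\alpha=\phi$. If the weights also decrease strictly, (F2) for the original problem gives $V=K$. This proves (5). ∎

### 5.3 The norm of the residual

Through Section 5.6, fix an arbitrary sequence of vectors $\beta$ with $\|\beta\|_0\le k$. Bounds proved for every such sequence hold uniformly. We write "w.h.p." for "with probability tending to one". Constants $C$ may depend on $q$ and on other parameters held fixed. Set
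$$L=\ln(p/k),\qquad \Lambda_r^2=\sum_{i\le r}\lambda_i^2,\qquad u=y-X\hat b,\qquad s=X^\top u.$$

For a polyhedral norm penalty and Lebesgue-almost every design, the penalized least-squares minimizer is unique for every response (Schneider and Tardivel, 2022). We use this for all the subproblems below. We also use Gaussian concentration and the following results, where $G$ is an $n\times r$ standard Gaussian matrix and $g$ is a standard Gaussian vector.

- The singular values of $G$, for $r\le n$, lie within $\sqrt r+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).
- For a closed set $T$ of unit vectors, $\min_{h\in T}\|Gh\|\ge\sqrt{n-1}-\mathbb E\max_{h\in T}\langle g,h\rangle-x$ with probability at least $1-e^{-x^2/2}$ (Gordon, 1988).
- If jointly Gaussian variables $Y_j$ have pairwise nonpositive covariances, then $\mathbb P\{Y_j\le t\ \forall j\}\le\prod_j\mathbb P\{Y_j\le t\}$ (Slepian, 1962).

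The Gaussian hazard rate at $x\ge0$ lies between $x$ and $x+1$. Therefore
$$e^{(b^2-a^2)/2}\le Q(a)/Q(b)\le e^{(b^2-a^2)/2+b-a},\qquad0\le a\le b.\tag{8}$$
For BH weights, this gives
$$C^{-1}\ln\frac{ep}i\le\lambda_i^2\le2\ln\frac p{qi},\qquad\Lambda_r^2\le2r\ln\frac{ep}{qr}.$$
It also gives $\lambda_i^2\sim2\ln(p/i)$ uniformly for $i\le Ck$, and $\lambda_r-\lambda_{r+1}\asymp1/\lambda_1$ for fixed $r$.

**Lemma 10.** W.h.p., $\|u\|^2\le\|z\|^2+(1+o(1))\Lambda_k^2$ and $\|\hat b-\beta\|\le n$. In particular, $\rho\le1+o(1)$. The same holds when the weights, and hence $\Lambda_k$, are multiplied by a fixed constant. ⋆

*Proof.* We use the cone argument of Bellec, Lecué and Tsybakov (2018). Put $h=\hat b-\beta$. Assign the first $k$ weights to a set containing the support of $\beta$, with the order and signs of $\beta$. Assign the other weights according to $h$. Pairing this vector with $\beta+h$ gives
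$$J(\beta)-J(\hat b)\le\Lambda_k\|h\|-\sum_{i>k}\lambda_i|h|_{(i)}\le\min\{\Lambda_k\|h\|,\ 2\Lambda_k\|h\|-J(h)\}.$$
Since $z=u+Xh$ and $-\langle s,h\rangle\le J(\beta)-J(\hat b)$, we obtain
$$\|u\|^2-\|z\|^2\le2\min\{\Lambda_k\|h\|,\ 2\Lambda_k\|h\|-J(h)\}-\|Xh\|^2.\tag{9}$$

For $g\sim N(0,I_p)$, let $M=p^{-1}\sum_je^{g_j^2/4}$, so that $\mathbb EM=\sqrt2$. By Jensen's inequality, the average of the $r$ largest $|g_j|$ is at most $2\sqrt{\ln(pM/r)}\le C\lambda_r(1+\sqrt{\ln M})$. Thus the norm dual to $J$, evaluated at $g$, has bounded expectation. Since $\Lambda_k^2=o(n)$, Gordon's bound gives, w.h.p., $\|Xh\|\ge(1-o(1))\|h\|$ on the cone $J(h)\le3\Lambda_k\|h\|$.

On this cone, the right side of (9) is at most $2\Lambda_k\|h\|-(1-o(1))\|h\|^2$. Off the cone, it is at most $-2\Lambda_k\|h\|$. Both expressions are at most $(1+o(1))\Lambda_k^2$. Since the left side is at least $-2n$ w.h.p., both cases also give $\|h\|\le n$. ∎

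We next record what is known after conditioning on a candidate support. For a fixed set $S$, let $u^S$ be the residual of SLOPE using only the columns in $S$, and let $P_S$ be the projection onto their span. Put
$$\gamma=\beta_{S^c},\qquad w=y-X_S\beta_S,\qquad\tau^2=1+\|\gamma\|^2/n,\qquad\mathcal F_S=\sigma(X_S,w).$$
Then $w\sim N(0,\tau^2I_n)$ is independent of $X_S$, and $u^S$ is $\mathcal F_S$-measurable. Gaussian conditioning gives
$$X_{S^c}=\frac{w\gamma^\top}{n\tau^2}+W,\tag{10}$$
where $W$ is independent of $\mathcal F_S$ and has i.i.d. rows $N(0,\Sigma/n)$, with $\Sigma=I-\gamma\gamma^\top/(n\tau^2)$.

For $1\le r=|S|\le k$, let $G_S\in\mathcal F_S$ be the event that the singular values of $X_S$ lie in $[1/2,2]$ and
$$\big|\|w\|-\tau\sqrt n\big|\le3\tau\sqrt r\lambda_r,\qquad\|P_Sw\|\le3\tau\sqrt r\lambda_r.$$
For large $n$, its complement has probability at most $6e^{-2r\lambda_r^2}$, and $\binom pr\le e^{r\lambda_r^2}$. Hence all the events $G_S$ hold w.h.p.

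Now $u^S-w=P_Su^S-P_Sw$ and $\|X_S^\top u^S\|\le\Lambda_r$. With $\varepsilon_r=\lambda_r\sqrt{r/n}=o(1)$, we therefore have on $G_S$
$$\|u^S-w\|\le C\tau\sqrt r\lambda_r,\qquad\|u^S\|^2,\ \langle u^S,w\rangle=n\tau^2(1+O(\varepsilon_r)).\tag{11}$$
By Lemma 10, w.h.p. the set $S=\hat S$ has $\tau^2\le2$ whenever $1\le R\le k$.

**Lemma 11.** If $\vartheta<\infty$, then w.h.p. either $R=0$ or $\lambda_R^2(\rho^2-1)\le4\vartheta+o(1)$. ⋆

*Proof.* Let $r_1=k/L^3$. If $R>r_1$, then $\lambda_R^2\le(2+o(1))L$. The claim follows from Lemma 10, because $\|z\|^2/n=1+O_{\mathbb P}(n^{-1/2})$ and $L^2/n=O(1/k)$.

For the remaining case, fix $S$ with $1\le r=|S|\le r_1$ and $\tau^2\le2$, and write $t=\lambda_r$. The function $r\ln^3(p/r)$ increases on this range, so $rt^6\le Ck=o(n)$. Equivalently, $\varepsilon_rt^2\to0$ uniformly.

For the at most $k$ indices $j\notin S$ with $\gamma_j\ne0$, let
$$Y_j=\operatorname{sign}(\gamma_j)X_j^\top u^S,\qquad x_j=\min\{|\gamma_j|,t\}.$$
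The event $\hat S=S$ requires every $Y_j\le t$. Condition on $\mathcal F_S$ and suppose that $G_S$ holds. By (10) and (11), the $Y_j$ are jointly Gaussian with nonpositive covariances. Their means are $|\gamma_j|(1+O(\varepsilon_r))$, and their standard deviations lie in $[1-C\varepsilon_r,2]$. By (8),
$$\mathbb P\{Y_j>t\mid\mathcal F_S\}\ge\tfrac12Q(t-x_j+C\varepsilon_rt)\ge\tfrac14Q(t-x_j)\ge\frac{qr}{4p}e^{tx_j/2}.$$
Moreover, if $|\gamma_j|\ge4t$, then $\mathbb P\{Y_j\le t\mid\mathcal F_S\}\le e^{-\gamma_j^2/32}$. Slepian's inequality gives $\mathbb P\{\hat S=S,\ G_S\}\le e^{-B_S}$, where
$$B_S=\max\Big\{\frac{qr}{4p}\sum_je^{tx_j/2},\quad\frac14\#\{j:|\gamma_j|\ge t\},\quad\frac1{32}\sum_{|\gamma_j|\ge4t}\gamma_j^2\Big\}.$$

The number $B_S$ is deterministic. By a union bound, w.h.p. none of these sets with $B_S>2rt^2$ is selected. For a set with $B_S\le2rt^2$, the last two entries give $\sum_{|\gamma_j|\ge t}\gamma_j^2\le Crt^4$. The first entry and the concavity of $x\mapsto\ln^2(e+x)$ give
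$$\sum_j(tx_j/2)^2\le k\ln^2\Big(e+\frac{8pt^2}{qk}\Big)\le k(L+C\ln\ln p)^2.$$
Since $k(\ln\ln p)^2=o(n)$ and $rt^6=o(n)$, it follows that $t^2\|\gamma\|^2/n\le4\vartheta+o(1)$. Finally, (11) gives $t^2(\rho^2-1)=t^2\|\gamma\|^2/n+O(\varepsilon_rt^2)$ on $\{\hat S=S\}$. ∎

Write $q_*=qe^{2\vartheta}$. We shall repeatedly use the following consequence of (8), which is uniform in $i$:
$$\rho'\le1+o(1)\ \text{ and }\ \lambda_i^2(\rho'^2-1)\le4\vartheta+o(1)\quad\Longrightarrow\quad Q(\lambda_i/\rho')\le(q_*+o(1))\,i/p.\tag{12}$$
For bounded $i$, the conclusion is unchanged if $\lambda_i$ is lowered by $o(1/\lambda_1)$.

### 5.4 The case of few discoveries

**Lemma 12.** If $q_*<1$, then for every fixed $r_0$,
$$\mathbb E[\mathrm{FDP};\,R\le r_0]\le q_*\,\mathbb P\{R\le r_0\}+o(1).\qquad\star$$

*Proof.* For every fixed $k_0$, eventually $k_0\ln^2(p/k_0)\le kL^2=O(n)$. Hence $\ln^2p=o(n)$. Choose $\omega\to\infty$ so slowly that
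$$\omega\le\lambda_1,\qquad\omega^4(k+\ln p)\ln p=o(n).$$

*Step 1: reduction to a deletion statement.* For a null $j$, let $R_j$ and $u_j$ be the model size and the residual of SLOPE without column $j$, and let $\rho_j=\|u_j\|/\sqrt n$. Let $\theta_j$ be the largest $a\ge0$ for which $(X_{-j}^\top u_j,a)\in\mathcal C[1,p]$. These quantities are independent of $X_j$. By (F1), (F2) and uniqueness, $j\in\hat S$ implies $|X_j^\top u_j|>\theta_j$, while $j\notin\hat S$ implies $R=R_j$.

We shall find $\zeta=o(1/\lambda_1)$ such that, w.h.p., if $R\le r_0$ then every selected null $j$ satisfies
$$R_j\le r_0,\qquad\theta_j\ge\lambda_R-\zeta,\qquad\lambda_1^2(\rho_j^2-1)\le4\vartheta+o(1).\tag{13}$$
Given (13), we adapt the leave-one-out count used for orthogonal designs by Bogdan et al. (2015). Let $r_j$ be the least $r\le r_0$ with $\theta_j\ge\lambda_r-\zeta$. Let $A_j$ be the event that $r_j$ exists and the first and third conditions in (13) hold. On $A_j$, (12) shows that the probability of $j\in\hat S$, given everything but $X_j$, is at most $(q_*+o(1))r_j/p$. Therefore
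$$\mathbb E[\mathrm{FDP};R\le r_0]\le o(1)+\sum_{j\text{ null}}\mathbb E\Big[\frac1{r_j};\,A_j,\ j\in\hat S\Big]\le o(1)+q_*\max_j\mathbb P(A_j).$$
Also, $\mathbb P(A_j)\le\mathbb P\{R\le r_0\}+\mathbb P\{A_j,\,j\in\hat S\}$, and the last term is $O(1/p)$. It remains to prove (13).

*Step 2: deletion barely changes the floored fit.* For $r\le r_0$ and a null $j$, let $b'$ and $u'$ be the solution and residual of the floored problem with $t=\lambda_r$ and column $j$ removed. Set $b'_j=0$ and $s'=X^\top u'$. Since $u'$ is independent of $X_j$ and $pQ(\lambda_1+\omega/\lambda_1)\le e^{-\omega}$, w.h.p. all pairs $(r,j)$ satisfy
$$|s'_j|\le(\lambda_1+\omega/\lambda_1)\|u'\|/\sqrt n.\tag{14}$$
Moreover, w.h.p. all entries of $X^\top X-I$ are at most $\mu=C\sqrt{\ln p/n}$ in absolute value. We work on these events and those of Section 5.3.

Suppose that $\hat S=S$, $|S|=r$ and $j\in S$. Put $d=\hat b-b'$, so that $u'-u=Xd$. The subgradient conditions give
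$$\langle d,s'\rangle\le J^t(\hat b)-J^t(b')+|d_j|(|s'_j|-\lambda_r),$$
$$\langle d,s\rangle\ge J^t(\hat b)-J^t(b')+(\lambda_r-\lambda_{r+1})\|d_{S^c}\|_1.$$
Here we used that setting coordinates to zero lowers $J^t$ by at least $t$ times their $\ell_1$ norm, and that $|s_l|\le\lambda_{r+1}$ off $S$. Subtracting,
$$\|Xd\|^2+(\lambda_r-\lambda_{r+1})\|d_{S^c}\|_1\le|d_j|(|s'_j|-\lambda_r).$$
By (14) and Lemma 11, $|s'_j|-\lambda_r\le C\omega/\lambda_1+2\lambda_1\|Xd\|/\sqrt n$. Since $X_S(\hat b-\beta)_S=w-u$, (11) gives $|d_j|\le C\lambda_1$. As $\lambda_1^4=o(n)$, it follows that
$$2|d_j|\lambda_1\|Xd\|/\sqrt n\le\tfrac12\|Xd\|^2+|d_j|/\lambda_1.$$
Combining these inequalities yields
$$\|Xd\|^2+\|d_{S^c}\|_1/\lambda_1\le C\omega|d_j|/\lambda_1.$$
Thus $\|d\|_1\le C\omega\|d\|$. Since $\mu\omega^2\to0$, we have $\|Xd\|^2\ge\|d\|^2-\mu\|d\|_1^2\ge\|d\|^2/2$, and hence $\|d\|\le C\omega/\lambda_1$.

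If $b'_l\ne0$ for some $l\notin S$, then $s'=s+X^\top Xd$ and $d_l=-b'_l$ would give
$$\operatorname{sign}(b'_l)s'_l\le\lambda_{r+1}+\mu\|d\|_1<\lambda_r.$$
This contradicts (F2) for the floored penalty. Hence $b'$ is supported in $S\setminus j$, and $u'=u^{S\setminus j}$. With $\Delta=u^{S\setminus j}-u^S$, the bounds on $d$ and Lemma 11 give
$$\|\Delta\|\le C\omega/\lambda_1,\qquad|\langle\Delta,u^S\rangle|\le C\omega,\qquad\lambda_1^2(\|u^{S\setminus j}\|^2/n-1)\le4\vartheta+o(1).\tag{15}$$
For fixed $S$ and $j$, let $E_{S,j}\in\mathcal F_S$ be the event that $G_S$ and (15) hold and $\tau^2\le2$. We have shown that, w.h.p., $\hat S=S$ implies $E_{S,j}$ for every null $j\in S$.

*Step 3: the other columns remain almost feasible.* Fix $S$ of size $r\le r_0$ and a null $j\in S$. Define
$$v=X_{S^c}^\top u^S,\qquad v'=X_{S^c}^\top u^{S\setminus j},\qquad D_i(x)=\sum_{l\le i}(|x|_{(l)}-\lambda_{r+l}),\qquad D_0=0.$$
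On $\{\hat S=S\}$, all $D_i(v)$ are nonpositive. We show that $\max_iD_i(v')=o(1/\lambda_1)$ w.h.p. for $S=\hat S$.

A positive maximum at $i$ requires $|v'|_{(i)}\ge\lambda_{r+i}$. Then at least $i-k$ null coordinates of $v'$ reach $\lambda_{r+i}$ in absolute value. Given $\mathcal F_S$, their number is binomial, and on $E_{S,j}$ its mean is at most $(q_*+o(1))(r+i)$ by (12). Since $q_*<1$, Chernoff's bound makes this probability at most $e^{-i/C}$ for $i\ge Ck$. There are at most $r_0^2p^{r_0}$ pairs $(S,j)$. Thus, with $i_0=\lceil C'(k+\ln p)\rceil$ and $C'$ large, a union bound excludes all $i>i_0$ w.h.p.

For the other indices, let $f(x)=\max_{0\le i\le\min\{i_0,p-r\}}D_i(x)$. Write $\Delta=au^S+\Delta_\perp$ with $\Delta_\perp\perp u^S$. By (10),
$$v'=(1+a)v+a'\gamma+\xi,\qquad a'=\frac{\langle w-u^S,\Delta_\perp\rangle}{n\tau^2},\qquad\xi=W^\top\Delta_\perp.$$
On $E_{S,j}$, (11) and (15) give $|a|+|a'|\le C\omega/n$, and $\|\gamma\|_1\le\sqrt{kn}$. If also $\hat S=S$, then
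$$f(v')\le f(v+\xi)+C\omega(i_0\lambda_1+\sqrt{kn})/n=f(v+\xi)+o(1/\lambda_1).$$

By (F2), the event $\{\hat S=S\}$ is determined by $\mathcal F_S$ and $v$. Given these, $\xi$ is a centered Gaussian vector, because $\Delta_\perp\perp u^S$. On $E_{S,j}$, its covariance is at most $\varsigma^2I$, where $\varsigma=C\omega/(\lambda_1\sqrt n)$.

The function $f$ is convex and invariant under signed permutations. On $\{\hat S=S\}$, the vector $v$ lies in the convex hull of the signed permutations of $\lambda'=(\lambda_{r+1},\dots,\lambda_p)$. Two applications of Jensen's inequality give
$$\mathbb E[f(v+\xi)\mid\mathcal F_S,v]\le\mathbb Ef(\lambda'+\varsigma g),\qquad g\sim N(0,I_{p-r}).$$

Suppose that $\|g\|_\infty\le C\lambda_1$, and put $x=C\varsigma\lambda_1$. Then $x\lambda_1\to0$, and all coordinates of $\lambda'+\varsigma g$ are positive. The sum of its $i$ largest coordinates is at most $i\lambda'_i+\sum_l(\lambda'_l+\varsigma g_l-\lambda'_i)_+$. Consequently,
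$$D_i(\lambda'+\varsigma g)\le\varsigma\sum_{l\le i}g_l+x\cdot\#\{l:|\lambda'_l-\lambda'_i|\le x\}.$$
By (8) and $Q(\lambda'_l)=q(r+l)/p$, the count is at most $1+C(r+i)\lambda_1x$. On the complementary event, the bound $f(\lambda'+\varsigma g)\le p\varsigma\|g\|_\infty$ contributes at most $\varsigma$ to the expectation, provided $C$ is large. Doob's inequality for the partial sums now gives
$$\lambda_1\mathbb Ef(\lambda'+\varsigma g)\le C\Big(\omega\sqrt{\frac{i_0}n}+\frac{\omega\lambda_1}{\sqrt n}+\frac{\omega^2i_0\lambda_1^2}n\Big)\to0.$$
Apply Markov's inequality conditionally, and sum over the disjoint events $\{\hat S=S\}$ and the at most $r_0$ choices of $j$. This yields $\zeta=o(1/\lambda_1)$ such that $\max_iD_i(v')\le\zeta$ w.h.p. for $S=\hat S$ and every selected null $j$.

*Step 4: conclusion.* Eventually $\zeta\le\lambda_r-\lambda_{r+1}$. Checking sums of entries, with and without the last coordinate, gives $(v',\lambda_r-\zeta)\in\mathcal C[r,p]$. Also $s'_{S\setminus j}\in\mathcal C[1,r-1]$. By (F3),
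$$(s'_{-j},\lambda_r-\zeta)\in\mathcal C[1,p].$$
Since $\langle s',b'\rangle=J(b')$, the vector $b'$ solves the original SLOPE problem without column $j$. Thus $u_j=u'$, $R_j<r$ and $\theta_j\ge\lambda_r-\zeta$. Together with (15), this proves (13). ∎

### 5.5 Proof of Theorem 6

⋄ *Upper bound.* We may assume $q_*<1$. By (2), Lemmas 10 and 11, and (12), w.h.p. $m\phi\le(q_*+o(1))R$ whenever $R\ge1$.

Fix $\varepsilon\in(0,1)$ and take $\delta=\varepsilon$. Choose $r_0$ so that the last two terms in (4) sum to at most $\varepsilon R$ for $R>r_0$. Then
$$\mathbb E[\mathrm{FDP};R>r_0]\le q_*\mathbb P\{R>r_0\}+3\varepsilon+o(1).$$
Adding Lemma 12 and letting $\varepsilon\to0$ gives $\limsup\mathrm{FDR}\le q_*$.

⋄ *Lower bound.* Let $\beta$ have exactly $k$ nonzero entries, all equal to $2n$. By Lemma 10, w.h.p. they are all selected, so $R=k+V$. Fix an integer $A\ge2$. If $R>Ak$, then $\mathrm{FDP}\ge1-1/A$.

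Suppose that $R\le Ak$, and put $S=\hat S$ and $t=\lambda_{Ak}$. Since $kL=o(n)$, a union bound shows that w.h.p. all submatrices with at most $Ak$ columns have singular values $1+o(1)$.

Write $X^\top z=(\|z\|/\sqrt n)g$ with $g\sim N(0,I_p)$. By (8), $\mathbb E\sum_j(|g_j|-t)_+^2\le2pQ(t)\le2Ak$. The coordinates of $g$ on the support of $\beta$ have norm $O_{\mathbb P}(\sqrt k)$. Hence $\|g_S\|\le t\sqrt V+O_{\mathbb P}(\sqrt k)$.

On the other hand, $\|s_S\|^2\ge Rt^2$ by (F2), and $u-z$ lies in the span of $X_S$. Therefore
$$\|u\|^2-\|z\|^2=\|P_Su\|^2-\|P_Sz\|^2\ge(R-V)t^2-o_{\mathbb P}(kL)=(2-o_{\mathbb P}(1))kL.$$
With $\vartheta_n=kL^2/n$, this gives
$$L(\rho^2-1)\ge(2-o_{\mathbb P}(1))\vartheta_n-O_{\mathbb P}\big(\sqrt{\vartheta_n/k}\big).$$
Thus, for any finite $\vartheta'\in[0,\vartheta]$, w.h.p. $\rho^2\ge1+(2\vartheta'-o(1))/L$. Since $\lambda_R^2\sim2L$ and $m/p\to1$, (8) gives $m\phi\ge(qe^{2\vartheta'}-o(1))R$.

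Apply (5) with $\delta=1/k$, recalling that $R\ge k\to\infty$. Combining the two cases, w.h.p.
$$\mathrm{FDP}\ge\min\{1-1/A,\ (1-\varepsilon)qe^{2\vartheta'}\}-o(1).$$
Take expectations, and then let $A\to\infty$, $\varepsilon\to0$ and $\vartheta'\to\vartheta$. ∎

### 5.6 Proof of Theorem 7

Let $\lambda_i$ continue to denote the BH weights. By Lemma 10 and (8), w.h.p. on $\{R\ge1\}$,
$$\phi\le Q((1+\eta/2)\lambda_R)\le\frac{qR}p\,e^{-\eta\lambda_R^2/2}.$$
Fix $a>0$. If $R\ge ap$, then $\mathrm{FDP}\ge1-k/(ap)\to1$. But (4), with $(1+\varepsilon)q<1$ and $\delta=1/p$, then bounds the FDP away from one w.h.p. Hence $R/p\to0$ in probability, and so $m\phi/R\to0$ in probability on $\{R\ge1\}$. By (4) again, $\limsup\mathbb E[\mathrm{FDP};R>r_0]$ tends to zero as $r_0\to\infty$.

Now fix $r\le r_0$ and an integer $A\ge2$, and use (7) with $t=(1+\eta)\lambda_r$. On $\{R=r,\ V\ge1\}$, we have $K\ge1$ and, w.h.p., $m\alpha=o(1)$. Thus $Z_{Am}\ge A(1-\alpha)^{Am}=A-o(1)$. Markov's inequality gives $\limsup\mathbb P\{R=r,\ V\ge1\}\le1/A$. Since $A$ is arbitrary, the proof is complete. ∎

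### 5.7 Proof of Proposition 9

Here $J^t=J$. Almost surely, $y$ lies outside the span of any $n-1$ columns. For $\kappa<n-\|\beta\|_0$, the problem with $\kappa$ null columns therefore has a nonzero residual. Its dual solution has norm $\sqrt n$, so $\nu_\kappa$ is concentrated at $Q(t)$. Writing $c_\kappa$ for its mass, (6) gives
$$\sum_{\kappa=0}^{m'}\binom{m'}\kappa(1-Q(t))^{m'-\kappa}c_\kappa=1,\qquad m'<n-\|\beta\|_0.$$
This triangular system has the unique solution $c_\kappa=Q(t)^\kappa$. Using (6) with $m'=m$ gives the asserted formula for $\mathbb P\{K=v\}$.

It remains to compare $K$ and $V$. We always have $V\le K$. If either equals $v$, fewer than $n$ columns are selected, so the residual is nonzero. Deleting an unselected null $j$ then preserves the dual solution. The dual solution of the deleted problem is independent of $X_j$, so $|X_j^\top u|=t$ has probability zero. Hence unselected nulls satisfy $|X_j^\top u|<t$, and $K=V$ almost surely on these events. ∎
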